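# Exact Polynomial-Time Extraction of ReLU Networks of Any Depth from Their Rounding Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the extraction of a ReLU network from membership queries when the network rounds the value of each neuron. We give a polynomial-time algorithm for networks of arbitrary depth and widths. From queries inside a single linear region, it recovers exactly the architecture, weights and biases of the active subnetwork. With counterexamples, or with random examples from any distribution, it learns the network. The weights may be any finite-precision numbers for which the partial derivatives neither vanish nor explode on the examples. The rounding must keep polynomially many bits, and its step sizes are slightly perturbed.

Daniely and Granot gave an exact polynomial-time algorithm for three-layer networks whose first layer is no wider than the input. They asked about deeper networks and about finite precision. We show that finite precision makes deeper networks tractable. It is also essential: if one-way functions exist, the class that we learn cannot be learned in polynomial time from exact queries.

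## 1 Introduction

A network that is served as a black box can be queried on inputs of the user's choice. Model extraction asks whether the answers suffice to compute its parameters efficiently.

Most work on this problem locates points where a neuron changes its state and measures the change in the gradient there. For depth two, polynomial guarantees were given by Milli et al. (2019) and Chen et al. (2021). Daniely & Granot (2023) reconstruct three-layer networks in general position, provided that the first layer is no wider than the input and the top layers have non-zero partial derivatives. Attacks on deeper networks have been demonstrated experimentally (Rolnick & Kording, 2020; Carlini et al., 2020; Canales-Martínez et al., 2024; Liu et al., 2025). In the worst case, however, learning from exact queries is cryptographically hard already at constant depth (Chen et al., 2022).

Daniely and Granot close their paper with two challenges: to treat deeper models under fewer assumptions, and to treat machine precision. The second looks like an obstacle to the first. We show that it can be used to solve the first. For a network that rounds each neuron to polynomially many bits, we prove the following.

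1. The subnetwork that is active at a given point can be **reconstructed exactly, at any depth and any widths**, in polynomial time. No query leaves the linear region of that point.
2. The network can be **learned in polynomial time**, exactly from counterexamples or approximately from random examples under any distribution.
3. If one-way functions exist, the same learning problem is **intractable when the queries are answered exactly**.

We assume that the partial derivatives at the given points are polynomially bounded from above and below. The weights need not be in general position: they may be sparse, repeated or of low rank. Only the step sizes of the rounding are perturbed, and these have no effect on the function to be learned.

The approach is as follows. Inside a linear region, the answer to a query is an affine function plus a small deterministic noise. A first-layer neuron contributes a pure sawtooth to this noise, which we recognize by the slow decay of its harmonics. The sawtooth of a deep neuron is scrambled by all the rounding errors before it, and its Fourier coefficients may be exponentially small. We therefore use lattice reduction to find inputs on which the errors of the known layers take values of our choice. On these inputs the next layer behaves like a first layer, and we repeat.

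## 2 Results

Consider a network of depth $L$,
$$z^1(x)=W^1x+b^1,\qquad z^\ell(x)=W^\ell\phi(z^{\ell-1}(x))+b^\ell,\qquad \mathcal N(x)=z^L(x)\in\mathbb R,$$
where $x\in\mathbb R^d$ and $\phi(t)=\max(t,0)$. We write $z_j,b_j,W_{ji}$ for individual entries. The *size* $n$ is $d$ plus the number of neurons. An *edge* is a pair of units in consecutive layers, even if its weight is zero. A hidden neuron is *active* at $x$ if $z_j(x)>0$. The inputs and the output neuron always count as active.

A *$p$-bit number* is a multiple of $2^{-p}$ of absolute value at most $2^p$. Except in Theorem 4, all weights and biases are $p$-bit numbers.

**The rounded oracle.** Let $\tau=2^{-B}$. Each neuron $j$, including the output, has a *scale* $\lambda_j$. On a query in $\tau\mathbb Z^d$, neuron $j$ computes its affine function of the values stored in the previous layer. It rounds the result to the nearest multiple of $\tau/\lambda_j$, and applies $\phi$ if it is hidden. The oracle returns the integer $y$ for which the computed output is $y\tau/\lambda_{\rm out}$.

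The scales are drawn once, independently and uniformly from $[1,1+\rho]$. After that the oracle is deterministic. The learner knows only $d$, $B$ and $\lambda_{\rm out}$.

**Definition 1.** A point $x$ is *$\delta$-regular* if $z_j(x)\neq0$ for every hidden neuron $j$, and all active neurons $i,j$ satisfy, at $x$,
$$\Big|\frac{\partial\mathcal N}{\partial z_j}\Big|\ge\delta,\qquad \delta\le\|\nabla z_j\|_\infty\le\frac1\delta,\qquad \Big|\frac{\partial z_j}{\partial z_i}\Big|\le\frac1\delta .$$

This is a quantitative, pointwise form of the non-zero partial derivatives assumption. It holds with $1/\delta$ polynomial for random networks whose depth is as large as their width (Lemma 4).

Throughout, $\delta,\rho,\eta\in(0,1/2]$, $C$ is a sufficiently large absolute constant, and
$$B\ \ge\ \Big(\frac{Cnp}{\delta\rho\eta}\Big)^{8}.\tag{1}$$

### 2.1 The Active Subnetwork

**Theorem 1.** *There is a randomized algorithm with the following property. For every network, with probability at least $1-\eta$ over the scales, the following holds for every $\delta$-regular $p$-bit point $x$. Given $x$ and the rounded oracle, the algorithm runs in time $B^{O(1)}$ and, with probability at least $1-\eta/n^2$, reconstructs the subnetwork active at $x$. All its queries lie in the linear region of $x$.*

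Reconstruction means that the algorithm returns the depth, the widths, and all weights and biases of this subnetwork as exact rational numbers. The neurons in each layer come in some order, and each hidden neuron is rescaled by a positive factor so that its value at $x$ is $1$. The exponent of the running time is an absolute constant.

### 2.2 The Whole Network

**Theorem 2.** *Let $\mathcal X$ be a set of $\delta$-regular $p$-bit points. With the rounded oracle, each of the following can be done with success probability at least $1-3\eta$.*

*(a) Given equivalence queries on $\mathcal X$, find a ReLU network of size at most $n$ that equals $\mathcal N$ on $\mathcal X$. This takes time $B^{O(1)}$ and at most $n^2$ counterexamples.*

*(b) Given samples from any distribution on $\mathcal X$, find a ReLU network $\mathcal N'$ of size at most $n$ with $\Pr[\mathcal N'(x)\ne\mathcal N(x)]\le\varepsilon$, in time $(B/\varepsilon)^{O(1)}$.*

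*(c) Given at most $n^2$ points of $\mathcal X$ such that every edge has both ends active at one of them, find all the parameters, up to permutation and positive rescaling, in time $B^{O(1)}$.*

An equivalence query proposes a network and receives a point of $\mathcal X$ where it differs from $\mathcal N$, if there is one.

Some source of points is unavoidable. For $a\in\{\pm1\}^d$, the second-layer neuron $\phi(\frac12-\|x-a\|_1)$ can be fed by a first layer that does not depend on $a$. It then affects no query that is far from $a$.

### 2.3 Other Oracles

**Theorem 3.** *Suppose that one-way functions exist, and that queries at arbitrary rational points are answered with the exact value of $\mathcal N$. Then no algorithm running in time $n^{O(1)}$ achieves the guarantee of Theorem 2(b) with probability $0.9$. This holds for $p=2$, $\delta=1/(2n)$ and $\varepsilon=0.1$, even if any efficiently computable hypothesis is allowed.*

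The weights also leak in ordinary fixed-point arithmetic, with one common step, if the parameters are perturbed instead of the scales.

**Theorem 4.** *Add independent uniform numbers from $[-\rho,\rho]$ to arbitrary real parameters in $[-1/\delta,1/\delta]$, and let all scales equal $1$. Let $B\ge(Cnp/(\delta\rho\eta))^{C}$ and fix a $p$-bit point $x$. There is an algorithm running in time $B^{O(1)}$ for which the following holds with probability at least $1-\eta$. If $x$ is $\delta$-regular and all hidden neurons have $|z_j(x)|\ge2^{-p}$, then the algorithm returns all weights of the active subnetwork within $2^{-p}$, up to permutation and one sign per hidden neuron.*

### 2.4 Novelty of the Reconstructions

We know of no earlier polynomial-time guarantee for worst-case weights at unbounded depth and width under a condition on the derivatives alone. Theorem 3 shows that no such guarantee is possible with exact queries.

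Finite precision has been studied experimentally. Carlini et al. (2020) refine their estimates to overcome floating-point errors. Noman et al. (2026) use the steps of a rounded output to estimate derivatives in networks with one hidden layer. A recent preprint (arXiv:2612.07540) uses the lattice of quantized weights to remove measurement errors. These attacks rely on critical points, whereas ours never meets one.

Several of our tools are classical:

- Fourier analysis of quantization noise (Gray, 1990).
- Basis reduction and rounding in a reduced basis (Lenstra et al., 1982; Babai, 1986).
- Phase estimation by doubling (Kitaev, 1995).
- Integer relation finding (Lagarias & Odlyzko, 1985), which Song et al. (2021) applied to learning a periodic neuron.

The main new ingredient is a way to control the hidden rounding errors whose accuracy does not deteriorate with depth. We also give a test that separates the next layer from all deeper ones, and a way to recover signs and biases without changing the state of any neuron.

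## 3 Proofs

### 3.1 Notations and Terminology

We write $\|\cdot\|$ for the maximum norm of a vector and for the induced matrix norm. The unit vectors are $\mathbf 1_j$. The distance from $t$ to the nearest integer is $\langle t\rangle$, and $\chi(t)=\exp(2\pi\mathrm i t)$. The *height* of a rational number is the larger of the absolute values of its numerator and denominator. Put
$$P=\lfloor B^{1/8}\rfloor,\qquad R=2^{B-P^2},\qquad \zeta=2^{-P^6}.$$
By (1), $P\ge Cnp/(2\delta\rho\eta)$. We use this freely to absorb constants.

A quantity is *negligible* if it is at most $2^{-P}P^{O(1)}$. To *estimate* a number is to compute it within $P^{-c}$, for any prescribed constant $c$, in time $P^{O(1)}$ and with negligible failure probability.

At a $p$-bit point, every value $z_j$ and every partial derivative is a multiple of $2^{-p(n+1)}$ of absolute value at most $(2n2^p)^{n+1}$. Hence products and quotients of up to three such numbers or parameters have height at most $2^{P^2}$.

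Each layer multiplies a deviation by at most $n2^p$, and rounding adds at most $\tau$. Since $\tau R=2^{-P^2}$, the exact and the rounded computations at $x+\tau v$ have the same active neurons as a regular $p$-bit point $x$, whenever $v\in\mathbb Z^d$ and $\|v\|\le R$. All our queries have this form.

### 3.2 Rounded Linear Networks

Fix such a point $x$ and discard the inactive neurons. Let $\sigma_j$ be the sign of $\partial\mathcal N/\partial z_j$. Let $h_j\in\mathbb Z$ be the rounded value of neuron $j$ multiplied by $\sigma_j\lambda_j/\tau$. For an input $i$, put $\sigma_i=\lambda_i=1$ and $h_i=x_i/\tau+v_i$. Then
$$h_j=\sum_i w_{ji}h_i+\frac{\sigma_j\lambda_jb_j}{\tau}+e_j,\qquad w_{ji}=W_{ji}\frac{\sigma_j\lambda_j}{\sigma_i\lambda_i},\tag{2}$$
where the *rounding error* $e_j$ lies in a half-open unit interval centered at $0$. The answer of the oracle is $y=h_{\rm out}$.

Let $M$ be the matrix of the weights $w_{ji}$ between neurons, let $J=(I-M)^{-1}$, and let $g$ be the output row of $J$. Without rounding, the values would be
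$$\theta(v)=\theta(0)+Av,\qquad \theta_j(0)=\sigma_j\lambda_jz_j(x)/\tau,\qquad A_{jk}=\sigma_j\lambda_j\,\partial z_j/\partial x_k .$$
Equation (2) and regularity give
$$h=\theta(v)+Je,\tag{3}$$
$$\|I-M\|,\ \|J\|,\ \|A\|,\ \|g\|_1\le P,\qquad g_j\ge100/P.\tag{4}$$

The *tail at depth $\ell$* consists of layers $\ell+1,\dots,L$. Given integer values for the earlier layers, let $\Theta$ be the vector of values that the tail would take with no further rounding. Restrict $J$ and $g$ to the tail. The errors of the tail form the unique point $e$ of the half-open cube for which $\Theta+Je$ is an integer vector. They depend only on $\Theta$ modulo $1$, and
$$y=\Theta_{\rm out}+F(\Theta),\qquad F(\Theta)=g\cdot e.\tag{5}$$
For the empty tail, put $\Theta_{\rm out}=h_{\rm out}$ and $F=0$. For an integer vector $k$, let $\widehat F(k)=\int F(\Theta)\chi(-k\cdot\Theta)\,d\Theta$, the integral being over the torus, and let $\mu_k=|\widehat F(k)|^2$.

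**Lemma 1.** *(a) $|F|\le P$, $\widehat F(0)=0$ and $\sum_k\mu_k\le P^2$.*

*(b) With $u=J^{\mathsf T}k$, we have $|\widehat F(k)|\le P\prod_i\min(1,1/|u_i|)$.*

*(c) If $j$ is in the first layer of the tail and $r\ne0$ is an integer, then $\widehat F(r\mathbf 1_j)=(-1)^rg_j/(2\pi\mathrm i r)$.*

*(d) If $\Theta$ is uniform and $\Theta'$ is any random point within distance $\kappa$ of it on the torus, then $\mathbb E|F(\Theta)-F(\Theta')|\le P^4\kappa$.*

The proof is in Appendix C.

### 3.3 General Position of the Scales

We call the scales *good* if the following conditions hold for the active set of every $\delta$-regular point.

- **(G1)** Every edge between two neurons with $|W_{ji}|\ge\delta^2/n$ satisfies $\langle rw_{ji}\rangle\ge P^{-7}$ for all integers $1\le r\le P^2$.
- **(G2)** The points $Av$ with $v\in\mathbb Z^d$ and $\|v\|\le\zeta^2R$ come within $\zeta^2$ of every point of the torus.
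- **(G3)** $|\sum_jm_jg_j|\ge2^{-P^4}$ for every non-zero integer vector $m$ that is supported on one layer and has $\|m\|\le2^{P^3}$.
- **(G4)** $\langle rRA_{jk}\rangle\ge2^{-P^4}$ whenever $A_{jk}\neq0$ and $1\le r\le2^{P^3}$ is an integer.
- **(G5)** For any two distinct neurons of the network, $\lambda_j/\lambda_i$ is at distance at least $2^{-P^4}$ from every rational of height at most $2^{P^3}$.

**Lemma 2.** *The scales are good with probability at least $1-\eta$.*

The proof is in Appendix A. From now on the scales are good. Call $k$ *heavy* if $\mu_k\ge P^{-2}$. There are at most $P^4$ heavy vectors. By (4) and Lemma 1(c), $\mu_{\mathbf 1_j}\ge100P^{-2}$ for every $j$ in the first layer of the tail. The next lemma is our test for that layer.

**Lemma 3.** *Let $k$ be heavy. If $k=r\mathbf 1_j$ with $j$ in the first layer of the tail, then $|r|\le P^2$ and $\mu_{P^{10}k}\ge P^{-22}$. Otherwise $\mu_{P^{10}k}\le P^{-24}$.*

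*Proof.* Let $u=J^{\mathsf T}k$, so that $u=k+M^{\mathsf T}u$. Lemma 1(b) gives $\|u\|\le P^2$. In the first case $u=k$, and the claim follows from Lemma 1(c).

In the second case, consider the last layer on which $k$ is non-zero. There $u=k$. If this layer contains two non-zero entries, then $u$ has two coordinates of absolute value at least $1$.

Otherwise it contains a single non-zero entry $u_j=r$, and $j$ is not in the first layer of the tail. Since $\delta\le\|\nabla z_j\|\le\sum_i|W_{ji}|/\delta$, with the sum over active $i$, some active $i$ has $|W_{ji}|\ge\delta^2/n$. By (G1), $|u_i|=|k_i+rw_{ji}|\ge P^{-7}$.

Either way, two coordinates of $u$ have a product of absolute value at least $P^{-7}$. Lemma 1(b) now gives $|\widehat F(P^{10}k)|\le P\cdot P^{-20}\cdot P^{7}=P^{-12}$. ∎

The following lemma shows that regularity is typical. It is proved in Appendix A and is not used in the other proofs.

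**Lemma 4.** *Let every hidden layer have width $w\ge\max(L,C\log(n/\eta))$. Draw independent weights from $N(0,2/w)$ and biases from $N(0,1)$, and round them to $p\ge Cn\log(n/\eta)$ bits. Then any fixed $x\in[-1,1]^d$ is $(\eta/n)^C$-regular with probability at least $1-\eta$.*

### 3.4 Reconstruction of the Active Subnetwork – Proof of Theorem 1

The algorithm maintains a *chart*, which is an approximate description of the possible rounding errors in the layers found so far.

> **Algorithm 1: Recover the active subnetwork**
>
> 1. Start with the chart $\mathbb Z^d/R$ of depth $0$.
> 2. Identify the neurons of the next layer (Section 3.4.2). If there are none, go to step 4.
> 3. Extend the chart by this layer (Section 3.4.3) and return to step 2.
> 4. Refine the chart to exponential accuracy (Section 3.4.4).
> 5. Compute the weights, signs and biases (Sections 3.4.5 and 3.4.6).

#### 3.4.1 Charts and measurements

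A *state of depth $\ell$* is an integer vector $(v,h)$, where $h$ has one entry for each neuron in layers $1,\dots,\ell$. Equation (2) defines numbers $e_j$ for every state, whether or not they are small. The *position* of the state is $(v/R,e)$. The positions form a translate $\mathcal S_\ell$ of the lattice
$$\big\{\big(v/R,\ (I-M)(h-Av)\big):\ v,h\text{ integer vectors}\big\}.\tag{6}$$
If $\|v\|\le R$ and all $|e_j|<1/2$, then the network really computes $h$ on the query $x+\tau v$.

**Definition 2.** A *chart of depth $\ell$* is an explicitly given translate $\mathcal C$ of a rational lattice $\Lambda$, such that $\mathcal S_\ell=\Psi(\mathcal C)$ for an affine map $\Psi$ of the following form. The map fixes the input coordinates $q_{\rm in}$. For a neuron $j$,
$$\Psi(q)_j=q_j+\psi_j(q),$$
where $\psi_j$ is an affine function of the input coordinates and the coordinates of earlier layers. The absolute values of the coefficients of $\psi_j$, including its constant term, sum to at most $1/100$.

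The algorithm knows $\mathcal C$ but not $\Psi$. For $q\in\mathcal C$, let $y(q)$ be the answer to the query $x+\tau Rq_{\rm in}$. Let $\Theta(q)$ be the unrounded tail vector of the state at position $\Psi(q)$. The map $\Theta$ is affine, and we denote its linear part by $\dot\Theta$. Let $n'\le n$ be the dimension of the chart.

**Lemma 5.** *(a) One can compute in polynomial time a basis $a_1,\dots,a_{n'}$ of $\Lambda$ with $\sum_i\|a_i\|\le2^P\zeta^2$.*

*(b) Let $[\xi]\in\Lambda$ be obtained by rounding down the coefficients of $\xi$ in this basis. Let $s=[\xi]$ for $\xi$ uniform in $[-\zeta,\zeta]^{n'}$. Then $\dot\Theta s$ modulo $1$ can be coupled with a uniform point of the torus so that their distance is negligible, except with negligible probability.*

The proof is in Appendix C. We call $s$ a *jitter*. It has $\|s\|\le2\zeta$, so it barely moves the errors of the charted layers, yet it randomizes the whole tail. Sampling $\xi$ with polynomially many bits changes the law of $s$ negligibly.

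By part (a), we can find a chart point within $2^P\zeta^2$ of any target. Let $q^0$ be such a point for the origin.

Call $q\in\mathcal C$ *safe* if $\|q_{\rm in}\|\le1/2$ and $|\Psi(q)_j|<1/2-3\zeta$ for every charted neuron $j$. Every chart point with $\|q\|\le1/3$ is safe. If $q$ is safe, then (5) holds at $q$ and at $q\pm s$ for every jitter $s$. This gives two measurements.

**(M1)** *At a safe point $q$ we can estimate $\Theta_{\rm out}(q)$, and hence $F(\Theta(q))$.* Indeed,
$$\frac{y(q+s)+y(q-s)}2=\Theta_{\rm out}(q)+\frac{F(\Theta(q)+\dot\Theta s)+F(\Theta(q)-\dot\Theta s)}2 .$$
The last term is bounded by $P$, and its mean is negligible by Lemmas 1 and 5. We average over independent jitters and apply Hoeffding's inequality.

**(M2)** *For $a\in\Lambda$ with $\|a\|\le1/4$ we can estimate $K(\dot\Theta a)$, where*
$$K(\Delta)=\int F(\Theta)F(\Theta+\Delta)\,d\Theta=\sum_k\mu_k\,\chi(k\cdot\Delta).$$
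For this we average $F(\Theta(q^0+s))\,F(\Theta(q^0+s+a))$ over jitters $s$, using (M1).

#### 3.4.2 Identifying the next layer

**Lemma 6.** *Given a chart of depth $\ell$, a polynomial-time procedure does the following with probability at least $1-2P^{-4}$. It returns exactly one subroutine for each neuron $j$ of layer $\ell+1$. Given $a\in\Lambda$ with $\|a\|\le1/5$, this subroutine computes $\varsigma_j\dot\Theta_ja$ modulo $1$ within $P^{-20}$, in polynomial time and with negligible failure probability. Here $\varsigma_j$ is a fixed unknown sign.*

*Proof.* Put $\kappa=P^{-30}$, $\beta=P^{-95}$ and $T=P^{130}$. Draw one jitter $s$, and let $\alpha$ be the uniform point coupled with $\dot\Theta s$.

By Lemma 1(d), $K$ is $P^5$-Lipschitz. Thus (M2), applied to $a+ts$, estimates $K(\dot\Theta a+t\alpha)$ for all integers $0\le t<T^2$. For $T'\in\{T,T^2\}$ and a frequency $\xi$, we can therefore compute within $\kappa$ the number
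$$G^{T'}_a(\xi)=\frac1{T'}\sum_{t<T'}K(\dot\Theta a+t\alpha)\,\chi(-t\xi)=\sum_k\mu_k\,\chi(k\cdot\dot\Theta a)\,D_{T'}(k\cdot\alpha-\xi).$$
Here $D_{T'}(\omega)=\frac1{T'}\sum_{t<T'}\chi(t\omega)$, which satisfies
$$|D_{T'}(\omega)|\le\min\Big(1,\frac1{2T'\langle\omega\rangle}\Big),\qquad |D_{T'}(\omega)-1|\le2\pi T'\langle\omega\rangle .$$

*Isolating frequencies.* Let $\mathcal H=\{rk:\ k\text{ heavy},\ r\in\mathbb Z,\ 1\le|r|\le P^{10}\}$. Put $\tilde\mu_k=\mu_k+1$ for $k\in\mathcal H$, and $\tilde\mu_k=\mu_k$ otherwise. Then $\sum_k\tilde\mu_k\le P^{15}$. For $k\ne k'$, the number $(k-k')\cdot\alpha$ is uniform modulo $1$. By Markov's inequality, with probability at least $1-P^{-4}$,
$$\sum_{k\ne k':\ \langle(k-k')\cdot\alpha\rangle\le2\beta}\tilde\mu_k\tilde\mu_{k'}\le\kappa^2.\tag{7}$$
Assume (7). In particular, the frequencies $k\cdot\alpha$ of distinct members of $\mathcal H$ are more than $2\beta$ apart.

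The *window* of $\xi$ is the set of $k$ with $\langle k\cdot\alpha-\xi\rangle\le\beta$. Let $m$ be its total $\tilde\mu$-mass, and let $k(\xi)$ be a member of largest mass $m_*$. By (7), $m(m-m_*)\le\kappa^2$, so $m-m_*\le\kappa$. It follows that any member of $\mathcal H$ in the window equals $k(\xi)$.

The terms outside the window contribute at most $P^2/(2T\beta)\le\kappa$. So for $k=k(\xi)$, the computed value of $G^{T'}_a(\xi)$ is within $3\kappa$ of
$$\mu_k\,\chi(k\cdot\dot\Theta a)\,D_{T'}(k\cdot\alpha-\xi).\tag{8}$$

*Candidates.* Call $\xi\in T^{-3}\mathbb Z\cap[0,1)$ a *candidate* if the computed value of $|G_0^{T^2}(\xi)|$ is at least $2P^{-2}$. For a candidate, (8) shows that $k=k(\xi)$ is heavy and $\langle k\cdot\alpha-\xi\rangle\le P^4/T^2$. Conversely, for $j$ in layer $\ell+1$, the grid point nearest to $\alpha_j$ is a candidate, with $k=\mathbf 1_j$. If the tail is empty, there are no candidates.

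Let $\xi$ be a candidate and let $r\in\{1,P^{10}\}$. Then $rk\in\mathcal H$, and its frequency is within $P^{14}/T^2$ of $r\xi$. By (8) with the shorter length $T$,
$$\text{the computed value of }G^T_a(r\xi)\text{ is within }4\kappa\text{ of }\mu_{rk}\,\chi(rk\cdot\dot\Theta a).\tag{9}$$
We keep the candidates for which the computed $|G_0^T(P^{10}\xi)|$ is at least $P^{-23}$. By Lemma 3, these are exactly the candidates whose $k$ is a multiple of $\mathbf 1_j$ for some $j$ in layer $\ell+1$.

*One candidate per neuron.* Select a remaining candidate $\xi$ with the largest computed $|G_0^T(\xi)|$. Since $\mu_{r\mathbf 1_j}=\mu_{\mathbf 1_j}/r^2$, it has $k=\varsigma_j\mathbf 1_j$ for some $j$ and some sign $\varsigma_j$.

Delete all candidates within $\beta$ of $r\xi$, modulo $1$, for some integer $1\le|r|\le P^2$. This removes every candidate of neuron $j$. It removes no other candidate, because the frequencies of $\mathcal H$ are more than $2\beta$ apart. Repeat until no candidate remains.

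For a selected $\xi$, (9) shows that the computed ratio $G^T_a(\xi)/G^T_0(\xi)$ is within $O(\kappa P^2)$ of $\chi(\varsigma_j\dot\Theta_ja)$. Its argument gives the subroutine. ∎

#### 3.4.3 Extending the chart

Fix $j$ in layer $\ell+1$. We compute an affine function $\widehat\Theta_j$ such that
$$\widehat\Theta_j=\Theta_j+\iota_j+\psi_j,\tag{10}$$
where $\iota_j$ is affine and integer-valued on $\mathcal C$, and $\psi_j$ is as small as Definition 2 requires.

*The linear part.* Apply the subroutine to the basis vectors $a_i$, obtaining numbers $f_i\in[0,1)$. There is a linear function $f$ that differs from $\varsigma_j\dot\Theta_j$ by integers on $\Lambda$ and satisfies $|f(a_i)-f_i|\le P^{-20}$.

We can compute the real number $f(a)$ within $P^{-20}$ for every $a=\sum_ir_ia_i\in\Lambda$ with $\|a\|\le1/6$. Let $a^{(\nu)}$ be the lattice vector whose coefficients are $r_i/2^\nu$, rounded toward zero. Then $\|a^{(\nu)}\|\le1/5$, the vector $a^{(\nu)}$ vanishes for large $\nu$, and $a^{(\nu)}-2a^{(\nu+1)}$ has coefficients in $\{0,\pm1\}$.

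So a value of $f(a^{(\nu+1)})$ with error $P^{-20}$ predicts $f(a^{(\nu)})$ with error at most $(n+2)P^{-20}<1/4$. One call to the subroutine reduces the error to $P^{-20}$ again. We descend in this way to $\nu=0$.

Do this for the vectors $a=[\mathbf 1_i/10]$, $i\le n'$. Take the linear function with the computed values on these vectors, and round its coefficients to multiples of $2^{-P}$. The result $\hat f$ differs from $f$ by $O(P^{-20})$ in each coefficient.

*The constant term and the sign.* For $r=1,2$, use (M1) to estimate
$$I_r=\mathbb E_s\big[F(\Theta(q^0+s))\,\chi(-r\hat f(s))\big].$$
Modulo $1$, $\hat f(s)$ differs negligibly from $\varsigma_j\dot\Theta_js$. By Lemmas 1 and 5, up to a negligible error,
$$I_r=\frac{(-1)^r\varsigma_jg_j}{2\pi\mathrm i r}\,\chi\big(r\varsigma_j\Theta_j(q^0)\big).$$
The ratio $-2I_2/I_1$ gives $\varsigma_j\Theta_j(q^0)$ modulo $1$. Then $I_1$ gives $\varsigma_j$, because $g_j\ge100/P$.

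Let $\widehat\Theta_j$ have linear part $\varsigma_j\hat f$. Choose its constant term in $2^{-P}\mathbb Z\cap[0,1)$ so that $\widehat\Theta_j(q^0)$ is within $P^{-19}$ of $\Theta_j(q^0)$ modulo $1$. This gives (10).

*The new chart.* Put
$$\mathcal C^+=\{(q,q'):\ q\in\mathcal C,\ \ q'_j+\widehat\Theta_j(q)\in\mathbb Z\text{ for all }j\text{ in layer }\ell+1\}.$$
The points of $\mathcal S_{\ell+1}$ above $\Psi(q)$ are those with $e_j+\Theta_j(q)\in\mathbb Z$ for all such $j$. By (10), they are exactly the points with $e_j=q'_j+\psi_j(q)$ for some $(q,q')\in\mathcal C^+$. Thus $\mathcal C^+$ is a chart of depth $\ell+1$.

The size of $\psi_j$ does not depend on the errors made in earlier layers. The reason is that $\Theta_j$ is an exactly affine function of the chart coordinates, however inaccurate those coordinates are.

*Bit lengths.* The denominators in a chart of depth $\ell$ divide $R\,2^{P\ell}$. Its lattice has determinant $R^{-d}$, and its reduced basis has entries of absolute value at most $1$. By Cramer's rule, the integers $r_i$ and the coefficients of $\widehat\Theta_j$ have $B^{O(1)}$ bits. The exponent does not depend on $\ell$.

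#### 3.4.4 Refining the chart

We now compute the coefficients of every $\psi_j$ within $O(\zeta)$. We work in the chart whose last layer contains $j$. In this chart $\mathbf 1_j$ is a lattice vector, and adding it increases $h_j$ by one.

Let $q$ be a chart point with $q_j\in[0.39,0.61]$ and all other coordinates in $[-0.26,0.26]$. Run the procedure (M1) at $q$.

- If $\Psi(q)_j<1/2-3\zeta$, then $q$ is safe, and the procedure estimates $\Theta_{\rm out}(q)$.
- If $\Psi(q)_j>1/2+3\zeta$, then $q-\mathbf 1_j$ is safe and has the same input coordinates. The procedure estimates $\Theta_{\rm out}(q-\mathbf 1_j)=\Theta_{\rm out}(q)-g_j$.

We can also estimate $\Theta_{\rm out}(q)$ itself. Take a chart point $q'$ near $q/2$ and put $q''=q-q'+q^0$. The points $q',q'',q^0$ are safe, and
$$\Theta_{\rm out}(q)=\Theta_{\rm out}(q')+\Theta_{\rm out}(q'')-\Theta_{\rm out}(q^0).$$
Since $g_j\ge100/P$, we can tell the two cases apart.

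Let $\xi$ be the origin, or $\mathbf 1_i/4$ for a coordinate $i$ on which $\psi_j$ may depend. Apply the test to chart points near $\xi+t\mathbf 1_j$, and run a binary search over $t\in[0.4,0.6]$. The test is correct whenever $|t+\psi_j(\xi)-1/2|>4\zeta$. So $O(P^6)$ steps give $\psi_j(\xi)$ within $O(\zeta)$. These values determine the coefficients of $\psi_j$ within $O(\zeta)$.

In the next two subsections, a number is *known* if we have computed it within $P^{O(1)}\zeta$. Thus $\Psi$ is known.

#### 3.4.5 Recovering the weights

We use the following form of integer relation finding, proved in Appendix C.

**Lemma 7.** *Let $\gamma_0,\dots,\gamma_r$ be real numbers, $r\le n$, given within $2^{-P^5}$. Suppose that $|\sum_{i\ge1}m_i\gamma_i|\ge2^{-P^4}$ for every non-zero integer vector $(m_1,\dots,m_r)$ of norm at most $2^{P^3}$. Suppose also that $\sum_{i\ge0}m_i\gamma_i=0$ for some integer vector with $m_0\ne0$ and norm at most $2^{3P^2}$. Then its ratios $m_i/m_0$ can be computed in polynomial time.*

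*The derivatives.* On the chart of depth $L$, the integer $h_{\rm out}$ is an affine function of $q$. We find this function exactly by querying $q^0$ and the points $q^0+a_i$. By (3), it equals
$$\theta_{\rm out}(0)+RA_{\rm out}\cdot q_{\rm in}+\sum_jg_j\Psi(q)_j .$$
Since $\Psi$ is known and close to the identity, the coefficients of the neuron coordinates make $g$ known. The coefficients of the input coordinates then make the row $A_{\rm out}$ known. For an input $i$, write $g_i=A_{{\rm out},i}$.

*The weights modulo one.* Let $i$ be in layer $\ell$ and $j$ in layer $\ell+1$. In the chart of depth $\ell$, increasing $h_i$ by one corresponds to the lattice vector $\mathbf 1_i$, or to $\mathbf 1_i/R$ if $\ell=0$. It increases $\Theta_j$ by $w_{ji}$. By (10), we therefore know a number $\bar w_{ji}\in[-1,1]$ that differs from $w_{ji}$ by an integer.

*The integer parts.* The chain rule gives $g_i=\sum_jg_jw_{ji}$, and hence
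$$g_i-\sum_jg_j\bar w_{ji}=\sum_j(w_{ji}-\bar w_{ji})\,g_j .$$
The left side is known. The coefficients on the right are integers of absolute value at most $P+1$. By (G3), Lemma 7 finds them. So all the weights $w_{ji}$ are known, and by (4) so are $J$ and $A$.

#### 3.4.6 Recovering the signs and biases

For any integer vector $v$ with $\|v\|\le R$, we can compute, layer by layer, a chart point $q$ with $q_{\rm in}=v/R$ and all other coordinates in $[-1/2,1/2]$. Its position $\Psi(q)=(v/R,e)$ is known. Identity (3) holds for every state, so $\theta(v)\equiv-Je$ is known modulo $1$.

Fix a neuron $j$, and choose $k$ to maximize our approximation of $|A_{jk}|$. Then $A_{jk}\neq0$. Both $\theta_j(0)$ and $\omega=RA_{jk}=\theta_j(R\mathbf 1_k)-\theta_j(0)$ are known modulo $1$. The unknown scale cancels in their ratio:
$$\varrho=\frac{\theta_j(0)}{\omega}=\frac{z_j(x)}{\tau R\cdot\partial z_j/\partial x_k}.$$
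This is a rational number of height at most $2^{2P^2}$.

Let $\gamma_0,\gamma_1\in[-1,1]$ be known representatives of $\theta_j(0)$ and $\omega$ modulo $1$, and let $\gamma_2=1$. Clearing the denominator in $\theta_j(0)=\varrho\omega$ gives an integer relation among $\gamma_0,\gamma_1,\gamma_2$ of norm at most $2^{3P^2}$, with $-m_1/m_0=\varrho$. By (G4), Lemma 7 finds $\varrho$ exactly. We thus obtain
$$\sigma_j\lambda_jz_j(x)=\varrho\,\tau R\,A_{jk}\tag{11}$$
within $2^{O(P^2)}\zeta$. For a hidden neuron $z_j(x)\ge2^{-P}$, so the sign of this number is $\sigma_j$.

Let $c_j$ be the number (11) for a hidden neuron. Put $c_i=1$ for an input and $c_{\rm out}=\lambda_{\rm out}$. When every hidden neuron is divided by its value at $x$, the weight of the edge from $i$ to $j$ becomes $w_{ji}c_i/c_j$.

This weight is a rational of height at most $2^{P^2}$, and we have it within $2^{O(P^2)}\zeta$. Continued fractions give it exactly. In the same way, (11) for the output neuron gives $\mathcal N(x)$ exactly. The weights and the values at $x$ now determine all the biases.

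Lemma 6 is used at most $n+1$ times, and every other failure probability is negligible. The total is at most $P^{-3}\le\eta/n^2$. Together with Lemma 2, this proves Theorem 1. ∎

### 3.5 Reconstruction of the Whole Network – Proof of Theorem 2

*Matching neurons.* A run of Algorithm 1 at $x$ also gives each active hidden neuron the *tag* $|c_j|=\lambda_jz_j(x)$, within $2^{O(P^2)}\zeta$. Compare two tags from runs at $x$ and $x'$.

If they belong to the same neuron, their ratio is $z_j(x)/z_j(x')$, a rational of height at most $2^{P^2}$. Otherwise (G5) shows that the ratio is at distance at least $2^{-P^4-P^2}$ from every such rational. Continued fractions decide which case holds, and in the first case give the ratio exactly.

We can therefore merge the results of different runs. Each neuron keeps the normalization of the run in which it first appeared. This proves (c).

*The hypothesis.* Call an edge *seen* if both its ends were active in one of the runs so far. The hypothesis consists of the neurons found so far, with their biases and the weights of the seen edges. Every other edge between these neurons gets the weight $-2^{P^2}$, which is at most its true normalized weight. Such an edge always joins two hidden neurons. Before the first run, the hypothesis is zero.

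Suppose that every edge with both ends active at $x$ has been seen. We show by induction on the layers that the hypothesis computes the correct normalized activations at $x$.

- An active neuron has been found, and all its edges from active units have the correct weights. So its value is correct.
- An inactive neuron that has been found receives an input no larger than the true one, since hidden activations are non-negative. So it remains inactive.
- A neuron that has not been found is inactive, and omitting it changes nothing.

Hence the hypothesis equals $\mathcal N$ at $x$. A run at a counterexample therefore reveals an unseen edge. There are at most $n^2$ edges, and a union bound over the runs proves (a).

For (b), we simulate each equivalence query by testing $O(\varepsilon^{-1}\log(n/\eta))$ fresh samples, as in Angluin (1988). The exact label of a sample comes from one query, because $\mathcal N(x)$ is a multiple of $2^{-P}$ and the rounded output is within $\tau P$ of it. ∎

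## 4 Discussion and Social Impact

Rounding is usually viewed as a loss of information. Theorems 2 and 3 show that it can have the opposite effect. A class of networks that is cryptographically hard to learn from exact values becomes learnable in polynomial time from rounded ones, at every depth.

The result is theoretical and has real limitations. Condition (1) asks for far more bits than current hardware uses, and the exponents, which we have not optimized, are large. The scales are random real numbers, and each neuron is rounded only once. Our bounds are polynomial in $1/\delta$ and $1/\rho$, whereas Daniely and Granot allow exponentially small perturbations. Since the oracles differ, our theorems do not contain theirs.

For those who deploy models, the lesson is that a security argument about the function of a network need not apply to its implementation. Adding bits does not remove the leak, since the attack runs in time polynomial in the number of bits. It remains open whether logarithmically many bits permit extraction at every depth, and which kinds of randomized rounding prevent it.

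## A Good Scales and Regular Points

**Proof of Lemma 2.** The matrix $A$ and the vector $g$ depend on the point only through its active set, and there are at most $2^n$ active sets. We use repeatedly that a uniform variable on an interval of length $l$ has density at most $1+1/l$ modulo $1$.

*(G1).* This condition does not depend on the signs $\sigma_j$, so no union over active sets is needed. Given $\lambda_i$, the number $rw_{ji}$ is uniform on an interval of length at least $\rho\delta^2/(2n)\ge P^{-2}$. The failure probability is at most $n^2\cdot P^2\cdot4P^{-5}\le1/P$.

*(G2).* Fix an active set with $N$ neurons. There is $v_0\in\{1,\dots,2n\}^d$ with $|\nabla z_j\cdot v_0|\ge\delta/2$ for all active $j$, since a random $v_0$ violates each of these conditions with probability at most $1/(2n)$. The vector $\omega=Av_0$ has independent coordinates, and its density on the torus is at most $(2P)^n$.

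Put $T=\lfloor\zeta^2R/(2n)\rfloor$. Call $\omega$ *bad* if the points $t\omega$, $0\le t<T$, miss some ball of radius $\zeta^2$.

Suppose for the moment that $\omega$ is uniform, and let $\theta$ be an independent uniform point. The points $\theta+t\omega$ are pairwise independent and uniform. The ball of radius $\zeta^2/2$ about $0$ has volume $V=\zeta^{2N}$. By Chebyshev's inequality, all these points miss it with probability at most $1/(TV)$. For a bad $\omega$, they miss it with probability at least $V$ over $\theta$. So the bad set has measure at most $1/(TV^2)$.

The failure probability of (G2) is thus at most $(4P)^n\zeta^{-4n}/T$. This is negligible, since the numerator is at most $2^{P^7}$ and $T\ge2^{P^8/2}$.

*(G3).* The condition is trivial for the output layer. For a hidden layer, choose $j$ with $m_j\ne0$ and fix the other scales. We have $g_j=\lambda_{\rm out}|\partial\mathcal N/\partial z_j|/\lambda_j$, and $1/\lambda_j$ has density at most $4/\rho$. One inequality therefore fails with probability at most $8\cdot2^{-P^4}/(\rho\delta)$. There are at most $2^n(3\cdot2^{P^3})^n\le2^{P^4/2}$ inequalities.

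*(G4) and (G5).* A non-zero partial derivative has absolute value at least $2^{-P}$, so $rRA_{jk}$ is uniform on an interval of length at least $1$. Also, $\lambda_j/\lambda_i$ has density at most $2/\rho$. Each of the $2^{O(P^3)}$ inequalities thus fails with probability at most $P2^{-P^4}$.

The total failure probability is at most $2/P\le\eta$. ∎

**Proof of Lemma 4.** We first treat the unrounded parameters, using a symmetry argument as in Hanin & Nica (2020).

Fix a set $S$ of hidden neurons. Consider the linear network in which the neurons of $S$ pass on their input and the other hidden neurons output zero. Negating the incoming weights, bias and outgoing weights of one hidden neuron preserves the distribution of the parameters and the absolute values of all derivatives. It negates the input of that neuron and of no other.

Almost surely, exactly one combination of these negations makes $S$ the active set at $x$. Consequently, when bounding derivatives, we may take the active set to be uniformly random and independent of the weights.

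A vector of derivatives, propagated forward or backward, then has its squared Euclidean norm multiplied at each hidden layer by an independent factor $Y$. Here $wY/2$ is chi-squared with $a\sim\mathrm{Bin}(w,1/2)$ degrees of freedom, so $\mathbb EY=1$. All layers have $a\ge w/4$, except with probability $Le^{-w/8}$. Putting $u=2(a-2)/w$ and using $1/u=2-u+(u-1)^2/u$, we get
$$\mathbb E[Y^{-1};\,a\ge w/4]=\mathbb E[u^{-1};\,a\ge w/4]\le1+O(1/w).$$

Since $L\le w$, Markov's inequality shows that all these norms and their reciprocals are at most $(n/\eta)^{O(1)}$, except with probability $\eta/4$. Each derivative between units of different layers is such a norm times an independent $N(0,2/w)$ variable. A union bound gives the inequalities of Definition 1.

Finally, except with probability $\eta/4$, the random biases keep every $|z_j(x)|$ above $\eta/(10n)$, and all parameters are at most $(n/\eta)^{O(1)}$. Rounding to $p$ bits changes the values and the derivatives by at most $2^{-p}(n/\eta)^{O(n)}$. It therefore preserves the active set and, up to a factor of $2$, the inequalities. ∎

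## B Proofs of Theorems 3 and 4

**Proof of Theorem 3.** One-way functions give pseudorandom functions $f:\{\pm1\}^k\to\{0,1\}$ with circuits of polynomial size (Håstad et al., 1999; Goldreich et al., 1986). As in Daniely & Vardi (2021) and Chen et al. (2022), we simulate such a circuit and silence the network wherever its input is ambiguous. We then make the network regular without revealing anything more through its values.

*The core.* The input is $(x,t)\in\mathbb R^k\times\mathbb R$. A chain of neurons carries $t^+=\phi(t)$ through all the layers.

- The first layer also contains the neurons $\phi(\pm x_i)$.
- The second layer contains the literals $\phi(t^+-2\phi(\pm x_i))$ and the penalties $\pi_i=\phi(3t^+-4|x_i|)$.
- The third layer contains $S=\phi(t^+-\sum_i\pi_i)$, which another chain carries forward.
- Starting from the literals, a layered circuit of NOR gates $\phi(t^+-2h-2h')$ computes $1-f$. Call its output $h^*$. Such a circuit of polynomial size exists, because each wire can be carried together with its negation.
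- The last hidden layer contains $o=\phi(S-2h^*)$.

If $S>0$, then $t>0$ and $|x_i|>t/2$ for all $i$. Every literal and gate then equals $0$ or $t$, and $h^*=t(1-f(\operatorname{sign}x))$. If $S=0$, then $o=0$. Since $S\le t^+$, we have $o=S\cdot f(\operatorname{sign}x)$ everywhere.

*The network.* Take two copies of the core. In each copy, add to every hidden layer after the first an *accumulator*, which sums all the neurons of the previous layer of that copy.

The output is the sum of the last hidden layer of the first copy, minus the same sum for the second copy, plus $o+t^+$ from the first copy. The two sums cancel, so
$$\mathcal N(x,t)=S(x,t)\,f(\operatorname{sign}x)+t^+.\tag{12}$$
All weights are integers of absolute value at most $4$.

*Regularity.* Consider a point of $\{\pm1\}^k\times\{1\}$. Every hidden neuron has a non-zero input there, and every non-zero weight between active hidden neurons equals $1$.

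Each active neuron of a core has exactly one active parent with non-zero weight. Hence at most $n$ active paths join any two units, and all derivatives are at most $2n$ in absolute value.

Every active hidden neuron has an active path to the output, through the accumulators if necessary. All such paths have positive weight in the first copy and negative weight in the second. So $|\partial\mathcal N/\partial z_j|\ge1$.

Finally, an active neuron $\phi(\pm x_i)$ has derivative $\pm1$ in $x_i$. Every other active neuron, including the output, has derivative at least $1$ in $t$. The point is therefore $1/(2n)$-regular.

*The reduction.* The function $S$ does not depend on $f$. By (12), one query to $f$ answers any exact query to $\mathcal N$. On the uniform distribution over $\{\pm1\}^k\times\{1\}$ we have $\mathcal N=f+1$.

A learner as in the statement would thus predict $f$ at a fresh uniform point with probability at least $0.81$. For a truly random $f$, no polynomial-time procedure does this with probability above $1/2+o(1)$. This contradicts pseudorandomness. ∎

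**Proof of Theorem 4.** Sections 3.4.1–3.4.5 use only (G1)–(G3), and they do not use the value of $\lambda_{\rm out}$. They need the parameters to be $p$-bit numbers only to keep the active set fixed, and bounded parameters with a margin of $2^{-p}$ do this as well. The proofs of (G1)–(G3) also apply to real parameters. So for real parameters and random scales, these sections compute the weights $w_{ji}$ within $2^{-p}$.

Let $\mathbf W$ be the perturbed parameter vector. Draw auxiliary scales from $[1,1+\rho']$, where $\rho'=\eta\delta\rho/(Cn^2)$. Let $\mathbf W^\lambda$ have weights $W_{ji}\lambda_j/\lambda_i$ and biases $\lambda_jb_j$.

The network $\mathbf W^\lambda$ with all scales equal to $1$ returns the same integers as $\mathbf W$ with the scales $\lambda$. Its weights are the numbers $\sigma_j\sigma_iw_{ji}$. If $x$ satisfies the hypotheses for $\mathbf W^\lambda$, then it satisfies them for $\mathbf W$ with $\delta$ and the margin halved.

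Apply the first paragraph with $\rho'$, $\delta/2$, $\eta/4$ and $p+\lceil\log_2(2/\delta)\rceil$ in place of $\rho$, $\delta$, $\eta$ and $p$. The assumption on $B$ implies (1) for these values. Hence the conclusion of the theorem holds for $\mathbf W^\lambda$ with probability at least $1-\eta/2$.

For fixed $\lambda$, each coordinate of $\mathbf W^\lambda$ is uniform on an interval whose endpoints differ from those for $\mathbf W$ by $O(\rho'/\delta)$. The total variation distance between $\mathbf W^\lambda$ and $\mathbf W$ is therefore $O(n^2\rho'/(\delta\rho))\le\eta/2$. So the conclusion holds for $\mathbf W$ with probability at least $1-\eta$. ∎

## C Proofs of Lemmas

**Proof of Lemma 1.** The map $e\mapsto-Je$ modulo $1$ is a bijection from the half-open cube to the torus. It preserves measure, since $\det J=1$. So a uniform $\Theta$ has a uniform error vector. Together with (4) and Parseval's identity, this gives (a).

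Let $S_0(t)=\int_{-1/2}^{1/2}\chi(ts)\,ds$ and $S_1(t)=\int_{-1/2}^{1/2}s\,\chi(ts)\,ds$. For $t\neq0$,
$$S_0(t)=\frac{\sin\pi t}{\pi t},\qquad S_1(t)=\frac{\cos\pi t-S_0(t)}{2\pi\mathrm i t}.$$
Both are bounded in absolute value by $\min(1,1/|t|)$. The change of variables above gives
$$\widehat F(k)=\int(g\cdot e)\,\chi(u\cdot e)\,de=\sum_jg_jS_1(u_j)\prod_{i\ne j}S_0(u_i).$$
This proves (b). If $j$ is in the first layer of the tail and $k=r\mathbf 1_j$, then $u=k$, and the same formula gives (c).

For (d), note that all errors of $\Theta$ satisfy $|e_j|<1/2-P\kappa$, except with probability $2nP\kappa$. On this event let $h=\Theta+Je$, and lift $\Theta'$ to within $\kappa$ of $\Theta$. The vector $(I-M)(h-\Theta')$ is within $P\kappa$ of $e$, so it lies in the open cube. It is therefore the error vector of $\Theta'$, and $|F(\Theta)-F(\Theta')|\le P^2\kappa$. The expectation is at most $P^2\kappa+4nP^2\kappa\le P^4\kappa$. ∎

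The next two proofs use the following guarantees of Lenstra et al. (1982). For a rational lattice of rank $r$, their algorithm finds in polynomial time a basis with two properties, both in the Euclidean norm. Its first vector is at most $2^{r/2}$ times as long as a shortest non-zero lattice vector. Each of its vectors is at most $2^{r/2}$ times as long as the longest of any $r$ linearly independent lattice vectors.

**Proof of Lemma 5.** (a) Restrict all matrices to the first $\ell$ layers, and let $(\xi,e^*)$ be any target point. Let $v_1$ be an integer vector nearest to $R\xi$. By (G2), there is an integer vector $v$ with $\|v-v_1\|\le\zeta^2R$ such that $Av+Je^*$ is within $\zeta^2$ of an integer vector $h$. The corresponding vector of the lattice (6) is within $P\zeta^2$ of the target.

The inverse of the linear part of $\Psi$ has norm at most $2$. So every point is within $2P\zeta^2$ of $\Lambda$, and the Euclidean covering radius of $\Lambda$ is at most $2\sqrt nP\zeta^2$. A lattice of rank $n'$ has $n'$ linearly independent vectors of length at most twice its covering radius. Basis reduction therefore gives
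$$\sum_i\|a_i\|\le n2^{n/2}\cdot4\sqrt nP\zeta^2\le2^P\zeta^2 .$$

(b) Let $U$ be a point of the torus of the tail. By (G2), there is $v$ with $\|v\|\le\zeta^2R$ such that, modulo $1$, $Av$ is within $\zeta^2$ of $0$ on the first $\ell$ layers and within $\zeta^2$ of $U$ on the tail.

Let $h$ be the integer vector nearest to $Av$ on the first $\ell$ layers. The corresponding vector $(v/R,e)$ of (6) has norm at most $P\zeta^2$. Its preimage $a(U)\in\Lambda$ has norm at most $2P\zeta^2$. Moreover, $\dot\Theta a(U)$ is the tail part of $Av+Je$, where $e$ is extended by zero. So it is within $2P^2\zeta^2$ of $U$ modulo $1$.

Now let $U$ be uniform and independent of $\xi$. The laws of $\xi$ and $\xi+a(U)$ are at total variation distance at most $nP\zeta$. Since $[\xi+a(U)]=s+a(U)$, the same holds for $s$ and $s+a(U)$. Finally, $\dot\Theta(s+a(U))$ is within $2P^2\zeta^2$ of $\dot\Theta s+U$, which is exactly uniform modulo $1$. ∎

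**Proof of Lemma 7.** Let $\hat\gamma_i$ be the given approximations. Consider the lattice of vectors $\big(m',\,2^{P^5}\sum_im'_i\hat\gamma_i\big)$ with $m'\in\mathbb Z^{r+1}$. The true relation $m$ gives a vector of length at most $2(r+1)2^{3P^2}$. Basis reduction therefore finds $m'\ne0$ with
$$\|m'\|\le2^{4P^2},\qquad\Big|\sum_im'_i\gamma_i\Big|\le(r+2)\,2^{4P^2-P^5}.$$
The integer vector $m''=m_0m'-m'_0m$ has $m''_0=0$ and norm at most $2^{P^3}$. It also satisfies $|\sum_im''_i\gamma_i|<2^{-P^4}$. By assumption, $m''=0$. Hence $m'$ is a non-zero multiple of $m$, and $m'_i/m'_0=m_i/m_0$ for all $i$. ∎
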